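# Log-normal error estimates for an iterative scheme in portfolio optimization under liquidity risk and costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A large investor pays a fixed cost per trade and has an exponential impact on a Black–Scholes price with volatility $\sigma$. The horizon $T$ is finite and the interest rate is zero. We ask how much expected utility she loses when she may trade at most $n$ times. This loss is the error of iterated optimal stopping after $n$ steps. For every utility function allowed in the model, it is at most $\exp\big(-(1+o(1))(\log n)^2/(2\sigma^2T)\big)$. For a power utility with exponent in $(0,1)$ and Merton proportion $\pi\in(0,1]$, its supremum over slowly expanding sets of initial states equals $\exp\big(-(1+o(1))(\log n)^2/(2\beta^2\sigma^2T)\big)$. Here $\beta=\max(\pi/2,\pi-1/3)$ for $\pi<1$, and $\beta=1/2$ for $\pi=1$. In this case the convergence is not geometric, and the constant has a kink at $\pi=2/3$ and a jump at $\pi=1$.

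**Keywords:** Impulse control, Iterated optimal stopping, Price impact, Number of transactions, Large deviations.

**JEL Classification:** G11.

**MSC Classification (2020):** 93E20, 91G10, 60G40, 60F10.

## 1 Introduction

We study the number of transactions needed in the portfolio problem of Ly Vath, Mnif and Pham (2007). In this model, price impact encourages the investor to split her orders, while a fixed cost encourages her to group them. Gaigi, Ly Vath, Mnif and Toumi (2015) compute the value function $v$ through a sequence of optimal stopping problems, following Korn (1998) and Chancelier, Øksendal and Sulem (2001). They identify the $n$-th iterate with the value $v_n$ of an investor limited to $n$ trades, and prove that $v_n\to v$, without a rate. We ask what the rate is, and which of the two frictions determines it.

The classical error bounds for this iteration are geometric. They go back to Hanouzet and Joly (1978), and were developed by Bonnans, Maroso and Zidani (2007) and Reisinger and Zhang (2020, Proposition 4.1) for discounted problems with bounded data. They rely on an intervention cost bounded away from zero. In our problem the utility cost of a trade tends to zero as wealth grows, so these results do not apply.

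Altarovici, Muhle-Karbe and Soner (2015) show that a small fixed cost causes a loss of the order of its square root. Janeček and Shreve (2004) obtain the power $2/3$ for proportional costs, and Cai, Rosenbaum and Tankov (2017) give pathwise lower bounds for general tracking problems. We borrow from these works the balance between the width of a no-transaction band and the cost of staying in it. They describe typical scenarios, however, whereas $v-v_n$ is determined by scenarios whose probability is smaller than any power of $1/n$.

We take the interest rate to be zero, and first prove a log-normal upper bound for any drift and any utility function of the model. We then take $U(w)=w^\gamma/\gamma$, $0<\gamma<1$, with Merton proportion $\pi=b/((1-\gamma)\sigma^2)\in(0,1]$, where $b$ is the drift of the stock. We show that the largest error $e_n$ over slowly expanding sets of initial states satisfies

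$$
\lim_{n\to\infty}\frac{\log e_n}{(\log n)^2}=-\frac1{2\beta^2\sigma^2T},
\qquad
\beta=\begin{cases}\pi/2,&0<\pi\le 2/3,\\ \pi-1/3,&2/3\le\pi<1,\\ 1/2,&\pi=1.\end{cases}
\tag{1.1}
$$

At a fixed initial state the upper bound always holds. The lower bound holds up to an arbitrarily small change of the constant, if wealth is large and the price is not too small. To our knowledge, neither the log-normal order nor the constant was known.

Here is an informal explanation. Let $V$ be the wealth and $S$ the price without the investor's impact. For $\pi<1$, the fixed cost alone calls for about $\sqrt V$ trades per unit of time, and order splitting adds about $V(V+S)^{-1/3}$. During an exceptional rise of the stock, $V$ grows like $S^\pi$, so these terms become $S^{\pi/2}$ and $S^{\pi-1/3}$. Price impact thus dominates when $\pi>2/3$. For $\pi=1$ no rebalancing is needed, but the final sale takes about $\sqrt S$ orders. In each case the budget runs out when $S$ reaches $n^{1/\beta}$.

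The optimal strategy is unknown, and the difficulty is to justify this picture on such rare events. We do so for all nearly optimal strategies. We use neither the regularity of $v$ nor the existence of an optimizer.

Section 2 sets up the model and Section 3 proves the general bound. Section 4 describes the wealth and the number of trades of nearly optimal strategies. Section 5 proves (1.1).

## 2 Problem formulation

### 2.1 The portfolio model

Let $W$ be a Brownian motion on $[0,\infty)$, with augmented filtration $(\mathcal F_t)$. The state $Z=(X,Y,P)$ consists of the cash, the number of shares and the stock price $P>0$. Between trades, $X$ and $Y$ are constant and $dP=P(b\,dt+\sigma\,dW)$, with $\sigma>0$. A trade of $\zeta\in\mathbb R$ shares replaces $z=(x,y,p)$ by

$$
\Gamma(z,\zeta)=\big(x-\zeta pe^{\lambda\zeta}-k,\ y+\zeta,\ pe^{\lambda\zeta}\big),\qquad k,\lambda>0 .
$$

Set $L_0(z)=x+ype^{-\lambda y}-k$. The liquidation value is $L=\max(L_0,x)$ if $y\ge0$, and $L=L_0$ if $y<0$. The closed solvency region is

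$$
\bar{\mathcal S}=\{L\ge0\}=\{L_0\ge0\}\cup\{x\ge0,\ y\ge0\}.
$$

**Admissible controls.** A strategy $\alpha=(\tau_j,\zeta_j)$ consists of stopping times $\tau_1\le\tau_2\le\cdots$ and $\mathcal F_{\tau_j}$-measurable sizes. Only trades with $\tau_j<T$ are executed, and $N$ denotes their number. Trades may share a date, in which case each is counted and each pays $k$. The strategy is admissible if the state lies in $\bar{\mathcal S}$ at all times and after each trade.

From any solvent state the investor can *withdraw*. She closes her position if $L_0\ge0$, keeps it otherwise, and never trades again. This is admissible and takes at most one trade.

**Investment problem.** The utility $U$ is increasing and concave, with $U(0)=0$ and $U(w)\le Cw^\gamma$ for some $\gamma\in[0,1)$. For an initial state $Z_{0-}=z\in\bar{\mathcal S}$ and $n\ge1$, put

$$
J(\alpha)=\mathbb E[U(L(Z_T))],\qquad v(z)=\sup_\alpha J(\alpha),\qquad v_n(z)=\sup_{\alpha:\ N\le n\text{ a.s.}}J(\alpha),
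$$

where the suprema run over admissible strategies. We call an admissible $\alpha$ *$\eta$-optimal* if $J(\alpha)\ge v(z)-\eta$.

### 2.2 A change of variables

Replacing $(X,Y,P)$ by $(X/k,\lambda Y,P/(\lambda k))$ and $U$ by $U(k\,\cdot)$ reduces the problem to $k=\lambda=1$. We use these units from now on, and define

$$
S=Pe^{-Y},\qquad A=P-S,\qquad V=X+A .
$$

We call $A$ the exposure and $V$ the wealth. The latter is the amount obtained by liquidating in infinitesimal orders without fixed costs, as in Bank and Baum (2004) and Ly Vath, Mnif and Pham (2007). The process $S$ is unaffected by trades, and

$$
dS=S(b\,dt+\sigma\,dW),\qquad dV=dA=A\,dS/S\quad\text{between trades}.
$$

Let $D(p',p)=p'\log(p'/p)-p'+p$. Applying $\log x\le x-1$ to $\sqrt{p/p'}$ and to $p'/p$ gives

$$
(\sqrt{p'}-\sqrt p)^2\le D(p',p)\le (p'-p)^2/p. \tag{2.1}
$$

A trade that moves the price from $p$ to $p'$ changes $A$ by $p'-p$. It reduces $V$ by its *cost*

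$$
\chi=1+D(p',p). \tag{2.2}
$$

We have $V-L_0=1+D(S,P)$ and $V-X=D(S,P)+YS$. Hence, on $\bar{\mathcal S}$,

$$
(\sqrt P-\sqrt S)^2\le D(S,P)\le V-L\le V. \tag{2.3}
$$

We write $V_{t-}$ and $V_t$ for the wealth before and after all trades at date $t$. At maturity we set $V_T=L(Z_T)$. An *operation* is either a trade or this final liquidation. We regard the latter as moving the price to $S_T$, at a cost $\chi=V_{T-}-V_T$. By (2.1)–(2.3), an operation of cost $\chi$ changes $\sqrt P$ by at most $\sqrt\chi$.

We measure the error by

$$
e_n(R)=\sup_{z\in\bar{\mathcal S}_R}\big(v(z)-v_n(z)\big),\qquad \bar{\mathcal S}_R=\{z\in\bar{\mathcal S}:\ V\le R,\ 1/R\le S\le R\}.
$$

Every compact subset of $\bar{\mathcal S}$ lies in some $\bar{\mathcal S}_R$. A sequence $R_n\ge1$ is called *slow* if $\log R_n=o(\log n)$.

**Notations.** We write $\Lambda=\log n$. The positive constants $c,C$ may change from line to line, and never depend on the state, the strategy, $\eta$ or $n$. We often use the exponential inequality for a continuous local martingale $m$ with $m_0=0$:

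$$
\mathbb P\Big(\sup_{t\le T}m_t\ge x,\ \langle m\rangle_T\le\kappa\Big)\le e^{-x^2/(2\kappa)},\qquad x,\kappa>0. \tag{2.4}
$$

## 3 A general error bound for the iterative scheme

Solvency alone limits the number of trades.

**Lemma 3.1** *Let $\varepsilon\in(0,1]$. For every admissible strategy starting in $\bar{\mathcal S}_R$ and every $x>0$,*

$$
\mathbb P\Big(\max\big(N,\sup_{t\le T}V_{t-}\big)\ge C_\varepsilon Re^x\Big)\le\exp\Big(-\frac{x^2}{2(1+\varepsilon)^2\sigma^2T}\Big).
$$

**Proof.** Let $F_t=V_{0-}+\int_0^tA\,dS/S+S_t/\varepsilon^2$. This is $V_t+S_t/\varepsilon^2$ plus the costs paid so far, so $\sup F$ dominates both $N$ and $\sup V_{t-}$. By (2.3),

$$
|A|\le V+2\sqrt{VS}\le(1+\varepsilon)V+S/\varepsilon .
$$

Thus $dF=fF\,dS/S$ with $|f|\le1+\varepsilon$, and

$$
\log F_t\le\log(2R/\varepsilon^2)+2|b|T+\sigma\int_0^tf\,dW .
$$

Using (2.4) up to the $j$-th trade shows that $\mathbb P(N\ge j)\to0$. So $N$ is a.s. finite, and (2.4) on $[0,T]$ gives the claim. □

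**Lemma 3.2** *For $q>1$, $z\in\bar{\mathcal S}_R$ and every admissible $\alpha$,*

$$
J(\alpha)-v_n(z)\le C_qR^\gamma\,\mathbb P(N\ge n)^{1-1/q}.
$$

**Proof.** Follow $\alpha$, but withdraw instead of making its $n$-th trade. This takes at most $n$ trades and loses at most $\mathbb E[U(V_T)1_{N\ge n}]$. Lemma 3.1 gives $\|U(V_T)\|_q\le C_qR^\gamma$, and we conclude by Hölder's inequality. □

**Theorem 3.1** *For any $b\in\mathbb R$, any utility as in Section 2.1 and any slow sequence $(R_n)$,*

$$
\limsup_{n\to\infty}\frac{\log e_n(R_n)}{(\log n)^2}\le-\frac1{2\sigma^2T}.
$$

**Proof.** Combine the two lemmas with $x=\log(n/(C_\varepsilon R_n))=(1-o(1))\Lambda$. Then let $q\to\infty$ and $\varepsilon\to0$. □

## 4 Properties of nearly optimal strategies

In Sections 4 and 5 we assume

$$
U(w)=\frac{w^\gamma}\gamma,\quad 0<\gamma<1,\qquad \pi:=\frac b{(1-\gamma)\sigma^2}\in(0,1]. \tag{H}
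$$

The frictionless value function is $u(t,w)=e^{\rho(T-t)}U(w)$, with $\rho=\gamma(1-\gamma)\sigma^2\pi^2/2$. We define

$$
\nu(w,s)=\sqrt w+\frac{w}{(w+s)^{1/3}}1_{\pi<1},\qquad \delta(w,s)=\frac{\nu(w,s)}w,\qquad \mathcal O=\{(w,s):\ w>1,\ s>e^{-\sqrt w}\}.
$$

Note that $w^{-1/2}\le\delta(w,s)\le2w^{-1/3}$ for $w\ge1$.

### 4.1 A comparison strategy

A *chain* from $p$ to $p'$ is a finite sequence of trades, all at one date, that moves the price monotonically from $p$ to $p'$.

**Lemma 4.1** *(i) For all $p,p'>0$ there is a chain from $p$ to $p'$ of cost at most*

$$
C\big(1+|\sqrt{p'}-\sqrt p|+1_{p<p'}\log^+\log^+(1/p)\big).
$$

*(ii) Suppose that the state is solvent and that a chain from $P$ to $S$ costs at most $V$. Then its cheapest subchain with the same endpoints visits only solvent states.*

**Proof.** (i) Use steps that change $\sqrt P$ by one, shortening the last step. By (2.1), such a step costs at most $5$ if it is a sale, and at most $15$ if it is a purchase from a price at least $1/e$.

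For a purchase from $p<1/e$, put $h=\log(1/p)$ and go first to $1/h$ and then to $1$. We have $D(1/h,p)\le1$ and $D(1,1/h)\le\log h$. If $p'$ is met earlier, stop there, since shortening a step reduces its cost.

(ii) Let $p_0=P,\dots,p_m=S$ be the cheapest subchain, and $\zeta_j=\log(p_j/p_{j-1})$. Deleting an interior point $p_j$ changes the cost by $\zeta_j(p_{j+1}-p_j)-1$, which must be nonnegative. By monotonicity, $\zeta_j(S-p_j)\ge1$ for $0<j<m$.

Trade $j<m$ therefore changes $L_0$ by $\zeta_j(S-p_j)-1\ge0$. If $Y>0$, it also changes $X$ by $-\zeta_jp_j-1\ge0$ and keeps $Y\ge0$. So it preserves solvency. The last trade leaves $Y=0$ and $X\ge0$, because the total cost is at most $V$. □

**Proposition 4.1 (Comparison strategy)** *There is a constant $C_0$ with the following property. From any date $t<T$ and any solvent state with $(V,S)=(w,s)\in\mathcal O$, some admissible strategy has expected utility at least*

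$$
\big(1-C_0\delta(w,s)\big)\,u(t,w).
$$

*This strategy depends measurably on the date and the state.*

**Proof.** Write $\delta=\delta(w,s)$. For bounded $w$ it suffices to withdraw and take $C_0$ large, so we assume that $w$ is large.

*Step 1. Initial adjustment.* From $D(s,P)\le w$ and $s>e^{-\sqrt w}$ we get

$$
\log(1/P)\le\sqrt w+1+we^{\sqrt w}.
$$

By (2.3) and Lemma 4.1, the position can be closed through solvent states at a cost at most $C\sqrt w$. Buying any exposure in $[0,w]$ afterwards also costs at most $C\sqrt w$. Let $C_1\sqrt w$ bound the sum, and put $\bar w=w-C_1\sqrt w\ge w/2$. The investor buys the exposure $\pi\bar w$. During these purchases $Y\ge0$ and $X\ge(1-\pi)\bar w\ge0$.

*Step 2. A reference portfolio.* Let $\bar V$ be a self-financing portfolio that trades $S$ without costs. It starts from $\bar w$, and its stock proportion $\bar a$ starts from $\pi$. If $\pi=1$, it never rebalances. If $\pi<1$, put

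$$
\varepsilon=\sqrt\delta,\qquad \ell=\min\Big(\varepsilon,\frac{\sqrt{w+s}}w\Big),\qquad \xi=\log\frac{\bar a}{1-\bar a}-\log\frac\pi{1-\pi}.
$$

Between rebalancings $d\xi=d\log S$. Whenever $|\xi|$ reaches $\varepsilon$, we move $\xi$ by $\ell$ towards zero. Then $|\bar a-\pi|\le\varepsilon$, and each rebalancing changes the exposure by at most $\ell\bar V$.

Each rebalancing also lowers $\xi^2$ by at least $\varepsilon\ell$. By Itô's formula, their number $\bar N$ satisfies

$$
\varepsilon\ell\bar N\le\sigma^2T+2\Big|\int_t^T\xi\,d\log S\Big| .
$$

Since $\delta\ge w^{-1/2}$ and $\delta\ge(w+s)^{-1/3}$,

$$
\|\bar N\|_2\le C\max\Big(\frac1\delta,\frac w{\sqrt{\delta(w+s)}}\Big)\le Cw\delta. \tag{4.1}
$$

*Step 3. Copying the reference portfolio.* The investor holds the exposure $\bar a\bar V$ until $t'=T-\min(\delta,(T-t)/2)$, and then closes her position by Lemma 4.1. Let

$$
\Xi=\sup_{[t,T]}\max\big(\bar V/w,\ w/\bar V,\ s/S\big).
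$$

Each moment of $\Xi$ is bounded by a constant, since $0\le\bar a\le1$. Before a rebalancing we have $P=S+\bar a\bar V\ge c(w+s)/\Xi$. By (2.1), its cost is at most $1+\ell^2\bar V^2/P\le C\Xi^3$. The total planned cost after Step 1 is therefore

$$
\Theta\le C\,\Xi^3(\bar N+\sqrt w).
$$

If a rebalancing would make her cash negative, or if the final chain costs more than her wealth, she stops trading instead. She then has $X,Y\ge0$ and remains solvent. Her cash is at least $(1-\bar a)\bar V$ minus the costs paid after Step 1, so she stops only if $\Theta\Xi\ge cw$. If she does not stop, she ends with at least $(\bar V_{t'}-\Theta)^+$. In both cases her utility is at least

$$
U(\bar V_{t'})\,(1-C\Theta\Xi/w).
$$

By (4.1) and the Cauchy–Schwarz inequality, $\mathbb E[U(\bar V_{t'})\Theta\Xi/w]\le Cw^\gamma\delta$. Finally, $U(\bar V)$ has bounded relative volatility and relative drift $\rho-\frac12\gamma(1-\gamma)\sigma^2(\bar a-\pi)^2\ge\rho-C\delta$. Hence

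$$
\mathbb E[U(\bar V_{t'})]\ge U(\bar w)e^{(\rho-C\delta)(t'-t)}\ge(1-C\delta)u(t,w).
$$

All the steps are Borel functions of the date, the state and the future price path. □

### 4.2 Exponential estimates

Fix an $\eta$-optimal strategy from any solvent state. With the convention $0/0=0$, put $a=A/V$ and

$$
K_t=\int_0^t(a_r-\pi)^2\,dr+\sum_{0\le r\le t}\frac{V_{r-}-V_r}{V_{r-}},\qquad K_{0-}=0 .
$$

This increasing process records the deviation from the Merton proportion and the relative costs. Wealth can reach zero only through an operation, and then stays there.

**Lemma 4.2** *Let $\tau\le T$ be a stopping time and $E\in\mathcal F_\tau$. Then*

$$
\mathbb E\Big[1_E\int_{[\tau,T]}V_{t-}^\gamma\,dK_t\Big]\le C\,\mathbb E\big[1_EV_{\tau-}^\gamma\big]. \tag{4.2}
$$

*If $(V_{\tau-},S_\tau)\in\mathcal O$ on $E$, then also*

$$
\mathbb E\Big[1_E\int_{[\tau,T]}V_{t-}^\gamma\,dK_t\Big]\le C\,\mathbb E\big[1_EV_{\tau-}^\gamma\,\delta(V_{\tau-},S_\tau)\big]+C\eta. \tag{4.3}
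$$

**Proof.** The drift of $u(t,V_t)$ is $-\frac12\gamma(1-\gamma)\sigma^2(a_t-\pi)^2u(t,V_t)$. Its jumps are at most $-\gamma u(t,V_{t-})\Delta K_t$, because $(1-x)^\gamma\le1-\gamma x$. For small $c$, the process $u(t,V_t)+c\int_{[0,t]}V_{r-}^\gamma dK_r$ is thus a nonnegative local supermartingale with nonpositive jumps. With $M_t=\mathbb E[U(V_T)\mid\mathcal F_t]\ge0$, we obtain

$$
c\,\mathbb E\Big[\int_{[\tau,T]}V_{t-}^\gamma\,dK_t\ \Big|\ \mathcal F_\tau\Big]\le u(\tau,V_{\tau-})-M_\tau. \tag{4.4}
$$

This gives (4.2). Now set

$$
g_t=1_{\mathcal O}(V_{t-},S_t)\,\Big[\big(1-C_0\delta(V_{t-},S_t)\big)u(t,V_{t-})-M_t\Big]^+ .
$$

On $\{\tau<T,\ g_\tau>0\}$, replace all trades from date $\tau$ onwards by the comparison strategy. By the strong Markov property, the expected utility rises by at least $\mathbb E[g_\tau1_{\tau<T}]$. This quantity is therefore at most $\eta$.

Apply this to deterministic times $t\uparrow T$. Since $M$ is continuous and $\mathcal O$ is open, Fatou's lemma gives $\mathbb E[g_T]\le\eta$. Thus $\mathbb E[g_\tau]\le2\eta$, and (4.3) follows from (4.4). □

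We turn these bounds into tail estimates by the stopping argument behind the John–Nirenberg inequality; see Garsia (1973). For a set $B$ of values of $(V,S)$, let

$$
K_t^B=\int_{[0,t]}1_B(V_{r-},S_r)\,dK_r .
$$

Let $N^w$ be the number of trades made at dates $t$ with $V_{t-}\le w$.

**Lemma 4.3** *There is a constant $C_2$ with the following property. Let $w>1$, let $B\subset\mathcal O\cap([w,2w]\times(0,\infty))$ be closed and nonempty, and put $\delta_B=\sup_B\delta$. Then, for all integers $j\ge1$,*

$$
\mathbb P(K_T^B\ge C_2j\delta_B)\le2^{1-j}+C\eta\sqrt w,\qquad \mathbb P(N^w\ge C_2jw)\le2^{1-j}.
$$

**Proof.** Put $\kappa=C_2\delta_B$. Let $\vartheta_j$ be the first time at which $K^B\ge j\kappa$, and $p_j=\mathbb P(\vartheta_j\le T)$.

On $\{\vartheta_j\le T\}$, the measure $dK^B$ charges every interval $(\vartheta_j-h,\vartheta_j]$. As $B$ is closed and $(V_{t-},S_t)$ is left-continuous, $(V_{\vartheta_j-},S_{\vartheta_j})\in B$. Also $K^B_{\vartheta_j-}\le j\kappa$. So (4.3) gives

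$$
\kappa p_{j+1}\le\mathbb E\big[1_{\vartheta_j\le T}(K^B_T-K^B_{\vartheta_j-})\big]\le C\delta_Bp_j+C\eta .
$$

Choose $C_2\ge2C$. Since $\delta_B\ge(2w)^{-1/2}$, we get $p_{j+1}\le p_j/2+C\eta\sqrt w$, which proves the first bound.

If $m$ trades occur at a date with $V_{t-}\le w$, then $V_{t-}^\gamma\Delta K_t\ge mw^{\gamma-1}$. The running count of such trades passes a given level only at such a date. The same argument, with (4.2) and $\kappa=C_2w$, gives $p_{j+1}\le p_j/2$. □

### 4.3 Wealth and number of transactions

**Proposition 4.2 (Growth of the wealth)** *There are constants $\ell_0$ and $C_3$ with the following property. For $\ell_0\le\ell\le\ell'$, there is an event $G(\ell,\ell')$ with*

$$
\mathbb P\big(G(\ell,\ell')^c\big)\le Ce^{-c\ell^{1/6}}+C\eta\sqrt{\ell'} .
$$

*On this event, for every interval $[t_1,t_2]\subset[0,T]$ on which*

$$
\ell\le V_{t-}\le\ell'\quad\text{and}\quad S_t\ge2e^{-\sqrt\ell}, \tag{4.5}
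$$

*we have*

$$
\Big|\log\frac{V_{t_2}}{V_{t_1-}}-\pi\log\frac{S_{t_2}}{S_{t_1}}\Big|\le C_3. \tag{4.6}
$$

**Proof.** For each $w=2^i\ell\le\ell'$ with $i\ge0$, apply Lemma 4.3 to $[w,2w]\times[2e^{-\sqrt\ell},\infty)$, with $j=\lceil w^{1/6}\rceil$. Let $B$ be the union of these strips. Since $\delta\le2w^{-1/3}$ on each strip, summation gives

$$
K^B_T\le C\ell^{-1/6}\le1/2
$$

outside an event of the stated probability.

The local martingale $m=\int1_B(V_{t-},S_t)(a_t-\pi)\,dW_t$ has bracket at most $K^B$. By (2.4), we have $\sup|m|\le1$ after removing a further event of probability at most $2e^{-c\ell^{1/6}}$.

Between operations,

$$
d\log V-\pi\,d\log S=\sigma(a-\pi)\,dW+f\,dt,\qquad |f|\le C\big(1+(a-\pi)^2\big).
$$

On $[t_1,t_2]$, the stochastic integral is thus at most $2\sigma$ in absolute value, and the drift contributes at most $C(T+1)$. The jumps $\log(1-\Delta K)$ have total size at most $2K^B_T\le1$. □

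**Remark 4.1** The process $V_{t-}$ is left-continuous, with right limits $V_t$. So each bound on wealth in (4.5), once true at $t_1$, persists as long as the other conditions hold and (4.6) forces $V_t$ to satisfy that bound strictly.

We now count the trades in the range

$$
\mathcal D=\{(w,s):\ \Lambda^{24}\le w\le e^{\Lambda^{3/2}},\ |\log s|\le\Lambda^{3/2}\}.
$$

**Proposition 4.3 (Number of transactions)** *Fix $h\in(0,T)$ and $Q\ge1$, on which the constants may depend. For large $n$, there is an event $H_n$ with*

$$
\mathbb P(H_n^c)\le Ce^{-c\Lambda^3}+\eta e^{\Lambda^{3/2}}
$$

*on which the following hold.*

*(i) If $V_{t-}\le e^{\Lambda^{3/2}}$ and $|\log S_t|\le\Lambda^{3/2}$ on $[0,T]$, then*

$$
N\le C\Lambda^{27}+C\Lambda^6\sup_{t\le T}\nu(V_{t-},S_t).
$$

*(ii) If, for some $w,s>0$, the process $(V_{t-},S_t)$ stays in $\mathcal D\cap([w,Qw]\times[s,Qs])$ on $[T-h,T]$, then*

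$$
N\ge c\Lambda^{-7}\nu(w,s)\quad\text{if }\pi<1,\qquad N+1\ge c\Lambda^{-3}\frac{w^{3/2}}{w+s}\quad\text{if }\pi=1 .
$$

**Proof.** *Step 1. Upper bound.* Cover $\mathcal D$ by a dyadic grid of $O(\Lambda^3)$ boxes $B=[w_B,2w_B]\times[s_B,2s_B]$ with $(w_B,s_B)\in\mathcal D$. They lie in $\mathcal O$. By Lemma 4.3 with $j=\lceil\Lambda^3\rceil$, outside an event of the stated probability we have

$$
K^B_T\le C\Lambda^3\delta_B\ \text{ for every box},\qquad N^{\Lambda^{24}}\le C\Lambda^{27}. \tag{4.7}
$$

Each trade costs at least one, so at most $2w_BK_T^B$ trades occur at dates with $(V_{t-},S_t)\in B$. Since $w_B\delta_B\le C\inf_B\nu$, summing over the visited boxes proves (i).

*Step 2. Preparation of the lower bound.* Assume the hypothesis of (ii), and write $\delta=\delta(w,s)\le C\Lambda^{-8}$. The rectangle meets a bounded number of boxes, so (4.7) gives

$$
\kappa:=K_T-K_{(T-h)-}\le C\Lambda^3\delta=o(1).
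$$

On $[T-h,T]$, the wealth therefore stays in $[w/2,Qw]$, even between simultaneous trades. The costs $\chi_j$ of the operations in this interval satisfy

$$
\sum_j\chi_j\le Qw\kappa. \tag{4.8}
$$

*Step 3. The case $\pi<1$.* Between trades,

$$
da=a(1-a)\big[(b-\sigma^2a)\,dt+\sigma\,dW\big].
$$

Fix a $C^2$ function $\psi$ supported in $[-2,2]$, with $\psi(x)=x^2$ on $[-1,1]$. Put $\psi_\varepsilon(a)=\varepsilon^2\psi((a-\pi)/\varepsilon)$. The integral

$$
m^\varepsilon=\int_{T-h}^T\psi_\varepsilon'(a)\,\sigma a(1-a)\,dW
$$

has bracket at most $C\varepsilon^2$. We add to $H_n$ the requirement that $|m^\varepsilon|\le\Lambda^{-1/2}$ for all integer powers of two $\varepsilon\le C\Lambda^{-2}$. By (2.4), this removes a probability at most $Ce^{-c\Lambda^3}$. Choose such an $\varepsilon$ with $\Lambda^4\delta\le\varepsilon^2<4\Lambda^4\delta$.

Apply Itô's formula to $\psi_\varepsilon(a)$ on $[T-h,T)$. The time spent with $|a-\pi|>\varepsilon$ is at most $\kappa/\varepsilon^2\le C/\Lambda$. So the second-order term is at least $ch-C/\Lambda$. The boundary terms, the first-order drift and $m^\varepsilon$ all tend to zero. For large $n$, the jumps due to individual trades must therefore satisfy

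$$
\sum_j|\Delta_j\psi_\varepsilon(a)|\ge c. \tag{4.9}
$$

Each term is at most $C\varepsilon^2$, which gives

$$
N\ge c\Lambda^{-4}/\delta. \tag{4.10}
$$

Moreover, a term vanishes unless $a\in(0,1)$ just before or just after the trade. At that endpoint $P\le S+V\le Q(w+s)$. The trade changes $\sqrt P$ by at most $\sqrt{\chi_j}$, and $\chi_j\le Qw$. Hence $|\Delta_jA|\le C\sqrt{\chi_j(w+s)}$. With primes for post-trade values,

$$
a'-a=\frac{\Delta_jA+a\chi_j}{V'}=\frac{\Delta_jA+a'\chi_j}{V}.
$$

It follows that $|\Delta_j\psi_\varepsilon(a)|\le C\varepsilon\sqrt{\chi_j(w+s)}/w$. By (4.8), (4.9) and the Cauchy–Schwarz inequality,

$$
N\ge\frac{cw}{(w+s)\varepsilon^2\kappa}\ge\frac{c\Lambda^{-7}w}{(w+s)\delta^2}. \tag{4.11}
$$

If $w^{-1/2}\ge\delta/2$, then $1/\delta\ge w\delta/4$ and (4.10) proves the claim. Otherwise $(w+s)^{-1}\ge\delta^3/8$, and (4.11) proves it.

*Step 4. The case $\pi=1$.* Since $\kappa<h/4$, we have $|a-1|\le1/2$ at some date in $(T-h,T)$. At that date

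$$
\sqrt{P/S}-1=\frac A{\sqrt S(\sqrt P+\sqrt S)}\ge\frac{cw}{\sqrt{s(w+s)}}.
$$

The ratio $P/S$ is constant between operations, and the final liquidation brings it to one. Operation $j$ changes $\sqrt{P/S}$ by at most $\sqrt{\chi_j/s}$. Thus

$$
\frac{cw}{\sqrt{w+s}}\le\sum_j\sqrt{\chi_j}\le\sqrt{(N+1)Qw\kappa}.
$$

We conclude with $\kappa\le C\Lambda^3w^{-1/2}$. □

## 5 Analysis of the convergence rate

Let $\beta$ be as in (1.1), and put $I=1/(2\beta^2\sigma^2T)$. We estimate the tail of $N$ from both sides, and then deduce the rate.

A fall of $S$ makes the market thinner, so it can also increase the number of trades. The upper bound must therefore allow for paths that fall before they rise.

**Proposition 5.1 (Upper bound on the tail)** *Let $(R_n)$ be slow. Uniformly over initial states in $\bar{\mathcal S}_{R_n}$ and $e^{-\Lambda^3}$-optimal strategies,*

$$
\mathbb P(N\ge n)\le\exp\big(-(I-o(1))\Lambda^2\big).
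$$

**Proof.** By Lemma 3.1, (2.4) and Section 4.3, we may discard an event of probability at most $Ce^{-c\Lambda^3}$. We then work on $H_n\cap G(\Lambda^{24},e^{\Lambda^{3/2}})$, under the hypothesis of Proposition 4.3(i).

Put $m=\max(\Lambda^{24},R_n)=n^{o(1)}$. For $t\le T$, let $g=\sup\{r\le t:V_r\le m\}$. Since $V$ has no upward jumps, $V_g\le m$ and $V_{r-}>m$ on $(g,t]$. If $g<t$, apply (4.6) with $t_2=t$ and $t_1\downarrow g$. In all cases,

$$
V_t\le Cm\,e^{\pi\xi_2},\qquad S_t\ge e^{\xi_1+\xi_2}/R_n,\qquad\text{where }\ \xi_1=\log\frac{S_g}{S_0},\quad \xi_2=\log\frac{S_t}{S_g}.
$$

As $\pi/2\le\beta$, this gives $\sqrt{V_t}\le n^{o(1)}e^{\beta|\xi_2|}$. For $\pi<1$, take $\theta=\min(1,3\pi/2)$. Then

$$
\frac{V_t}{(V_t+S_t)^{1/3}}\le V_t^{(2+\theta)/3}S_t^{-\theta/3}\le n^{o(1)}\exp\Big(\frac{\pi(2+\theta)-\theta}3\,\xi_2-\frac\theta3\,\xi_1\Big).
$$

The absolute values of the two coefficients are $\pi-1/3$ and $1/3$ if $\pi\ge2/3$. They are $\pi/6+\pi^2/2$ and $\pi/2$ if $\pi\le2/3$. In both cases they are at most $\beta$.

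These bounds extend to left limits and to the initial state. Proposition 4.3(i) now yields

$$
N\le n^{o(1)}e^{\beta\sigma\Psi},\qquad \Psi=\sup_{0\le g\le t\le T}\big(|W_g|+|W_t-W_g|\big).
$$

The variable $\Psi$ is the supremum of the centred Gaussian family $\pm W_g\pm(W_t-W_g)$, whose variances are at most $T$. The Borell–TIS inequality (Adler and Taylor, 2007, Theorem 2.1.1) gives

$$
\mathbb P(\Psi>\mathbb E\Psi+x)\le e^{-x^2/(2T)},\qquad x>0 .
$$

Since $N\ge n$ requires $\Psi\ge(1-o(1))\Lambda/(\beta\sigma)$, the claim follows. □

For the lower bound we keep the price in a tube. For $\mu\ge0$ and $0<h\le T$,

$$
\mathbb P\Big(\sup_{r\le T}\Big|\log\frac{S_r}{S_0}-\mu\min(r/h,1)\Big|\le1\Big)\ge c\exp\Big(-\frac{\mu^2}{2\sigma^2h}-C\mu\Big). \tag{5.1}
$$

Indeed, let $f(r)=\mu\min(r/h,1)-(b-\sigma^2/2)r$. By the Cameron–Martin formula, symmetry and Jensen's inequality, the left side is at least

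$$
\exp\Big(-\frac1{2\sigma^2}\int_0^Tf'(r)^2dr\Big)\,\mathbb P\Big(\sup_{r\le T}|\sigma W_r|\le1\Big).
$$

By the strong Markov property, (5.1) also holds conditionally for the increments after a stopping time.

At a fixed wealth, the exceptional event of Proposition 4.2 is far more likely than the tube we shall need. We therefore first raise the wealth to a power of $\Lambda$, by successive doublings.

**Lemma 5.1** *For each $h\in(0,T/3)$ there is $w_h$ with the following property. Fix a solvent initial state with wealth $w\ge w_h$ and $S_0\ge1/w$. For large $n$, every $e^{-I\Lambda^2}$-optimal strategy admits a stopping time $\tau$ and an event $E\in\mathcal F_\tau$ with $\mathbb P(E)\ge e^{-C\Lambda^{5/3}}$, on which*

$$
\tau\le h,\qquad \Lambda^{25}\le V_{\tau-}\le2\Lambda^{25},\qquad |\log(S_\tau/S_0)|\le C\log\Lambda .
$$

**Proof.** Put $w_i=2^iw$, $h_i=w_i^{-1/15}$ and $\ell_i=e^{-C_3-2}w_i$, and let $\mu=1+(C_3+1)/\pi$. For large $w$ we have $\sum_ih_i\le h$.

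Let $\vartheta_i$ be the first time at which $V_{t-}\ge w_i$. Then $\vartheta_0=0$, and $V_{\vartheta_i-}=w_i$ when $\vartheta_i\le T$, since $V$ has no upward jumps. Define

$$
E_i=\Big\{\vartheta_i\le\sum_{j<i}h_j,\ \ |\log(S_{\vartheta_i}/S_0)|\le(\mu+1)i\Big\}.
$$

Consider the part of $E_i\cap G(\ell_i,w_{i+1})$ on which

$$
|\log(S_{\vartheta_i+r}/S_{\vartheta_i})-\mu r/h_i|\le1\quad\text{for }0\le r\le h_i .
$$

During this period $S\ge w^{-1}e^{-(\mu+1)i-1}\ge2e^{-\sqrt{\ell_i}}$, for every $i$, provided $w$ is large.

Suppose that $\vartheta_{i+1}>\vartheta_i+h_i$. By (4.6) and Remark 4.1, the wealth stays at least $w_ie^{-C_3-1}>\ell_i$ throughout the period. At its end, the wealth is at least

$$
w_ie^{\pi(\mu-1)-C_3}=e\,w_i>w_{i+1},
$$

which is a contradiction. So $E_{i+1}$ occurs. By (5.1) and Proposition 4.2,

$$
\mathbb P(E_{i+1})\ge e^{-C_4w_i^{1/15}}\,\mathbb P(E_i)-Ce^{-cw_i^{1/6}}-Ce^{-I\Lambda^2}\sqrt{w_i}. \tag{5.2}
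$$

Choose $C_5$ with $C_5(2^{1/15}-1)\ge C_4+1$, and put $q_i=\exp(-C_5w_i^{1/15})$. If $\mathbb P(E_i)\ge q_i$, the first term on the right of (5.2) is at least $2q_{i+1}$. The second is at most $q_{i+1}/2$ for all $i$, if $w$ is large. The third is at most $q_{i+1}/2$ if $n$ is large and $w_i\le\Lambda^{25}$.

Since $\mathbb P(E_0)=1$, induction gives $\mathbb P(E_i)\ge q_i$ up to the first index with $w_i\ge\Lambda^{25}$. For that index take $\tau=\vartheta_i\wedge T$ and $E=E_i$. □

**Proposition 5.2 (Lower bound on the tail)** *Let $h$ and the initial state be as in Lemma 5.1, and put*

$$
I_h=\frac{(1+h)^2}{2\beta^2\sigma^2(T-2h)},\qquad \eta_n=e^{-(I_h+h)\Lambda^2}.
$$

*Uniformly over $\eta_n$-optimal strategies,*

$$
\mathbb P(N>n)\ge\exp\big(-(I_h+o(1))\Lambda^2\big).
$$

**Proof.** Take $\tau$ and $E$ from Lemma 5.1, and let $\mu=(1+h)\Lambda/\beta$. Let $E'$ be the part of $E$ on which

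$$
\Big|\log\frac{S_{\tau+r}}{S_\tau}-\mu\min\Big(\frac r{T-2h},1\Big)\Big|\le1\quad\text{for }0\le r\le T .
$$

By (5.1), $\mathbb P(E')\ge\exp(-(I_h+o(1))\Lambda^2)$. Take $Q=2e^{2C_3+2}$ in Proposition 4.3. The complement of $H_n\cap G(\Lambda^{24},e^{\Lambda^{3/2}})$ has probability at most $\exp(-(I_h+h-o(1))\Lambda^2)$. It thus suffices to show that $N>n$ on

$$
E'\cap H_n\cap G(\Lambda^{24},e^{\Lambda^{3/2}}).
$$

On this event, for large $n$, (4.6) and Remark 4.1 keep $(V_{t-},S_t)$ in $\mathcal D$ on $[\tau,T]$, and give

$$
e^{-C_3}\Lambda^{25}(S_t/S_\tau)^\pi\le V_{t-}\le2e^{C_3}\Lambda^{25}(S_t/S_\tau)^\pi .
$$

The rise of the tube ends by time $T-h$, and $S_\tau=n^{o(1)}$. So Proposition 4.3(ii) applies with

$$
s=n^{(1+h)/\beta+o(1)},\qquad w=n^{\pi(1+h)/\beta+o(1)}.
$$

If $\pi<1$, then $\nu(w,s)=n^{1+h+o(1)}$, because $\beta=\max(\pi/2,\pi-1/3)$. If $\pi=1$, then $w^{3/2}/(w+s)=n^{1+h+o(1)}$, because $\beta=1/2$. In both cases $N>n$ for large $n$. □

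**Theorem 5.1 (Rate of convergence)** *Assume (H), and let $\beta$ be given by (1.1).*

*(i) For every slow sequence $(R_n)$,*

$$
\limsup_{n\to\infty}\frac{\log e_n(R_n)}{(\log n)^2}\le-\frac1{2\beta^2\sigma^2T}.
$$

*(ii) For every $\varepsilon>0$ there is $w(\varepsilon)$ such that each solvent state $z$ with $V\ge w(\varepsilon)$ and $S\ge1/V$ satisfies*

$$
\liminf_{n\to\infty}\frac{\log\big(v(z)-v_n(z)\big)}{(\log n)^2}\ge-\frac1{2\beta^2\sigma^2T}-\varepsilon .
$$

*(iii) For every slow sequence with $R_n\to\infty$,*

$$
\lim_{n\to\infty}\frac{\log e_n(R_n)}{(\log n)^2}=-\frac1{2\beta^2\sigma^2T}.
$$

**Proof.** (i) Apply Lemma 3.2 and Proposition 5.1 to an $e^{-\Lambda^3}$-optimal strategy. For every $q>1$ we get

$$
e_n(R_n)\le e^{-\Lambda^3}+C_qR_n^\gamma\exp\big(-(1-1/q)(I-o(1))\Lambda^2\big).
$$

Let $n\to\infty$ and then $q\to\infty$.

(ii) Choose $h$ with $I_h+h\le I+\varepsilon$, and set $w(\varepsilon)=w_h$. By Proposition 5.2, for large $n$ every $\eta_n$-optimal strategy makes more than $n$ trades with positive probability. Hence $v(z)-v_n(z)\ge\eta_n$.

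(iii) Any fixed state as in (ii) belongs to $\bar{\mathcal S}_{R_n}$ for large $n$. Combine (i) and (ii), and let $\varepsilon\to0$. □

**Remark 5.1** The constant does not depend on $k,\lambda>0$. By (ii), no bound $Ce^{-cn^\theta}$ with $\theta>0$ holds for $v-v_n$ at the states considered there. Propositions 5.1 and 5.2 apply to any optimal strategy, so its tail $\mathbb P(N>n)$ obeys the same two bounds as the error.

**Remark 5.2** Some condition on wealth is necessary in (ii). If $y=0$ and $0\le x<k$, no trade is possible and $v_n=v$. We have not shown that $\varepsilon$ can be taken to be zero at a fixed state.

**Remark 5.3** For $\pi\notin(0,1]$ we prove only the upper bound of Theorem 3.1. This includes the numerical example of Gaigi, Ly Vath, Mnif and Toumi (2015), where $\pi=3.2$ and the bound reads $\exp(-(8-o(1))(\log n)^2)$. All our statements concern the iteration before the state space is truncated or discretized.
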